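# Which monotone inclusions are equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bifunction satisfying the standard conditions of monotone equilibrium theory generates a maximally monotone operator. We determine which operators on a Hilbert space arise in this way. They are those whose enlargements have closed domain and satisfy a continuity condition along segments. We then classify the closed convex sets $C\subset\mathbb R^n$ such that every maximally monotone operator with domain $C$ comes from an equilibrium problem. Planar sets, polytopes, and balls have this property. The second-order cone and the wedge $\mathbb R_+^2\times\mathbb R$ do not.

*Keywords:* enlargement, equilibrium problem, maximally monotone operator, monotone inclusion

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. Much of the literature on the equilibrium problem

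$$\text{find } x\in C\ \text{ such that }\ (\forall y\in C)\quad F(x,y)\ge0 \tag{1.1}$$

rests on the following hypotheses [6, 8, 10].

**Assumption 1.1.** The function $F\colon C\times C\to\mathbb R$ has the following properties for all $x,y,z\in C$.

(i) $F(x,x)=0$.

(ii) $F(x,y)+F(y,x)\le0$.

(iii) $F(x,\cdot)$ is convex and lower semicontinuous.

(iv) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$.

Set $A_Fx=\varnothing$ for $x\notin C$, and

$$(\forall x\in C)\quad A_Fx=\{u\in\mathcal H\mid(\forall y\in C)\ \langle y-x\mid u\rangle\le F(x,y)\}. \tag{1.2}$$

Under Assumption 1.1, $A_F$ is maximally monotone, its zeros are the solutions to (1.1), and its resolvent is the resolvent of $F$; see [2] and [8, Proposition 2.1]. Briceño-Arias [8] used this correspondence to transfer the Douglas–Rachford method to equilibrium problems, and he reversed it for a class of operators. We ask how far it can be reversed. Call $A$ an *equilibrium operator* if $A=A_F$ for some $C$ and some $F$ satisfying Assumption 1.1.

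**Problem 1.2.** Characterize the equilibrium operators. Determine the nonempty closed convex sets $C$ which are *admissible*, in the sense that every maximally monotone operator with domain $C$ is an equilibrium operator.

Some sufficient conditions are known. If $B$ is maximally monotone and $C\subset\operatorname{int}\operatorname{dom}B$, then $B+N_C$ is generated by $(x,y)\mapsto\max_{u\in Bx}\langle y-x\mid u\rangle$ [8, Propositions 2.3 and 2.7]. The subdifferential of a proper lower semicontinuous convex function $f$ with closed domain is generated by $(x,y)\mapsto f(y)-f(x)$ [10, Lemma 2.15]. Aoyama, Kimura, and Takahashi [2] treat operators with domain $C$, using bifunctions for which a maximality property replaces (iv). Arbitrary maximally monotone operators can be represented by the saddle functions of Krauss [15] and by the bifunctions studied in [1, 5, 7, 13], but these need not satisfy Assumption 1.1.

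We solve the first part of Problem 1.2 in every Hilbert space (Theorem 2.3) and the second part in finite dimension (Theorem 3.4). The difficulty lies in (iv). A closed domain does not guarantee that (iv) can be achieved, and the obstruction first appears in dimension three.

Section 2 contains the characterization and a consequence for sums of operators. Section 3 deals with admissible sets.

**Notation and preliminaries**

Our notation is that of [4]. In particular, $N_C$ is the normal cone operator of $C$, $J_A$ is the resolvent of $A$, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions. We set $\operatorname{cone}S=\bigcup_{\lambda>0}\lambda S$, with no closure taken. The lineality space of $C$ is $\{e\in\mathcal H\mid C+\mathbb Re=C\}$.

Let $A$ be maximally monotone. Then $\overline{\operatorname{dom}}A$ is convex and, in finite dimension, its interior lies in $\operatorname{dom}A$ [19, Theorem 12.41]. For $\varepsilon\ge0$, the enlargement of $A$ introduced in [9] is

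$$A^\varepsilon x=\{v\in\mathcal H\mid(\forall(p,u)\in\operatorname{gra}A)\ \langle p-x\mid u-v\rangle\ge-\varepsilon\}.$$

The Fitzpatrick function

$$\varphi(x,v)=\sup_{(p,u)\in\operatorname{gra}A}\big(\langle x\mid u\rangle+\langle p\mid v\rangle-\langle p\mid u\rangle\big)$$

is convex and majorizes the inner product [11]. Moreover, $v\in A^\varepsilon x$ if and only if $\varphi(x,v)\le\langle x\mid v\rangle+\varepsilon$. Evaluating $\varphi$ at the midpoint of $(x,v)$ and $(y,w)$ gives the standard estimate

$$v\in A^\varepsilon x,\ \ w\in A^\eta y\quad\Rightarrow\quad\langle x-y\mid v-w\rangle\ge-2(\varepsilon+\eta). \tag{1.3}$$

If $v\in A^\varepsilon x$ and $\gamma>0$, the choice $p=J_{\gamma A}x$, $u=(x-p)/\gamma$ gives

$$\|x-J_{\gamma A}x\|^2\le\gamma\varepsilon+\gamma\|v\|\,\|x-J_{\gamma A}x\|. \tag{1.4}$$

Letting $\gamma\downarrow0$, we obtain $\operatorname{dom}A\subset\operatorname{dom}A^\varepsilon\subset\overline{\operatorname{dom}}A$.

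## 2. Monotone operators and equilibrium operators

In this section, $A$ is maximally monotone and $C=\overline{\operatorname{dom}}A$. For $x,y\in C$, set

$$D(x,y)=\inf_{\varepsilon>0}\ \sup_{v\in A^\varepsilon x}\langle y-x\mid v\rangle .$$

The characterization involves two conditions:

$$(\forall\varepsilon>0)\quad\operatorname{dom}A^\varepsilon=C, \tag{E}$$

$$(\forall x,y\in C)\quad\lim_{t\downarrow0}D\big(x+t(y-x),y\big)=D(x,y). \tag{R}$$

The value $-\infty$ is allowed in (R).

### 2.1. Bifunctions associated to a monotone operator

We start from a partial conjugate of $\varphi$, which is a saddle function of the kind considered in [5, 15]:

$$K(x,y)=\sup_{v\in\mathcal H}\big(\langle y\mid v\rangle-\varphi(x,v)\big)=\sup_{\varepsilon\ge0,\ v\in A^\varepsilon x}\big(\langle y-x\mid v\rangle-\varepsilon\big).$$

By the first expression, $K(\cdot,y)$ is concave. By the second, $K(x,\cdot)$ is the supremum of the continuous affine minorants of

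$$\kappa_x\colon p\mapsto\inf_{u\in Ap}\langle p-x\mid u\rangle .$$

For $s\in\,]0,1/2]$ and $x,y\in C$, set

$$F_s(x,y)=\frac{K(x,x+s(y-x))}{s}=\sup_{\varepsilon\ge0,\ v\in A^\varepsilon x}\Big(\langle y-x\mid v\rangle-\frac\varepsilon s\Big). \tag{2.1}$$

**Lemma 2.1.** *Suppose that (E) holds, let $x,y\in C$, and set $y_t=x+t(y-x)$.*

(i) *Each $F_s$ is real valued and satisfies Assumption 1.1(i)–(iii). As $s\downarrow0$, $F_s$ decreases to $D$. If $u\in Ax$, then $\langle y-x\mid u\rangle\le D(x,y)$.*

(ii) *Suppose that $y-x=\sum_{i=1}^N\theta_i(q_i-x)$, where $q_i\in C$, $\theta_i\ge0$, and $2s\sum_i\theta_i\le1$. Then*
$$F_s(x,y)\le-\sum_i\theta_iF_{1/2}(q_i,x).$$

(iii) *The functions $\alpha(t)=-D(y_t,x)/t$ on $]0,1]$ and $\beta(t)=D(y_t,y)/(1-t)$ on $[0,1[$ are nondecreasing. As $t\downarrow0$, they have a common limit $D_+(x,y)$, and $D(x,y)\le D_+(x,y)<+\infty$.*

*Proof.* (i). By (E), $F_s>-\infty$ and $F_s(x,x)=0$. Since $1/s\ge2$, (1.3) gives $F_s(x,y)+F_s(y,x)\le0$, so $F_s$ is finite. The function $F_s(x,\cdot)$ is a supremum of continuous affine functions, and $F_s$ is nondecreasing in $s$.

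Set $\sigma_\varepsilon=\sup_{v\in A^\varepsilon x}\langle y-x\mid v\rangle$. Splitting the supremum in (2.1) at a given $\varepsilon>0$, we get

$$\sigma_\varepsilon-\varepsilon/s\le F_s(x,y)\le\max\{\sigma_\varepsilon,\ F_{1/2}(x,y)-(1/s-2)\varepsilon\}.$$

Hence $\inf_sF_s=D$. The last assertion follows from $Ax\subset A^\varepsilon x$.

(ii). For $v\in A^\varepsilon x$,

$$\langle y-x\mid v\rangle-\frac\varepsilon s\le\sum_i\theta_i\big(\langle q_i-x\mid v\rangle-2\varepsilon\big)\le\sum_i\theta_iF_{1/2}(x,q_i)\le-\sum_i\theta_iF_{1/2}(q_i,x).$$

(iii). For fixed $p$, $D(p,q)$ is positively homogeneous in $q-p$. By (i), $D(p,q)\le-D(q,p)$. Thus, for $0\le t<t'\le1$,

$$(t'-t)\beta(t)=D(y_t,y_{t'})\le-D(y_{t'},y_t)=(t'-t)\alpha(t').$$

For $0<t<1$, convexity gives $0\le(1-t)F_s(y_t,x)+tF_s(y_t,y)$. Letting $s\downarrow0$ yields $\alpha(t)\le\beta(t)<+\infty$. The assertions follow. ∎

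Under (E), condition (R) therefore says that $D_+=D$. The formula for $\alpha$ shows that $D_+(x,y_s)=sD_+(x,y)$ for $s\in\,]0,1]$. By (2.1),

$$\big[(\forall s\in\,]0,1/2])\ \ D_+(x,y_s)\le K(x,y_s)\big]\quad\Rightarrow\quad D_+(x,y)=D(x,y). \tag{2.2}$$

The next lemma describes $F_s$ when $s$ varies with the first argument.

**Lemma 2.2.** *Suppose that (E) holds, let $x,y,z\in C$, and set $z_t=x+t(z-x)$. Let $s_t\in\,]0,1/2]$ converge to $s$ as $t\downarrow0$.*

(i) *If $s=0$, then $\limsup_{t\downarrow0}F_{s_t}(z_t,y)\le D_+(x,y)$.*

(ii) *If $0<s\le1/4$ and $x-\delta(z-x)\in C$ for some $\delta>0$, then $\limsup_{t\downarrow0}F_{s_t}(z_t,y)\le F_s(x,y)$.*

(iii) *The function $D_+(x,\cdot)\colon C\to[-\infty,+\infty[$ is convex.*

*Proof.* (i). Fix $\tau\in\,]0,1[$ and set $y_\tau=x+\tau(y-x)$. Then

$$y-z_t=\frac1\tau(y_\tau-z_t)+\theta_t(z-z_t),\qquad\theta_t=\frac{(1-\tau)t}{\tau(1-t)}\to0.$$

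For small $t$, Lemma 2.1(ii) gives

$$F_{s_t}(z_t,y)\le-\tau^{-1}F_{1/2}(y_\tau,z_t)-\theta_tF_{1/2}(z,z_t).$$

By lower semicontinuity in the second argument, the upper limit is at most $-F_{1/2}(y_\tau,x)/\tau\le-D(y_\tau,x)/\tau$. Now let $\tau\downarrow0$.

(ii). Set $q=x-\delta(z-x)$, $\mu_t=t/(t+\delta)$, and $w_t=z_t+s_t(y-z_t)$. Then $w_t\to w=x+s(y-x)$ and $x=(1-\mu_t)z_t+\mu_tq$. Concavity gives

$$(1-\mu_t)K(z_t,w_t)+\mu_tK(q,w_t)\le K(x,w_t).$$

The values $K(q,w_t)$ are bounded below, since $K(q,\cdot)$ has a continuous affine minorant. For small $t$, $w_t$ lies in the polytope $\operatorname{conv}\{x,(x+y)/2,(x+z)/2\}$. On this polytope $K(x,\cdot)$ is finite and convex, hence upper semicontinuous [18, Theorem 10.2]. Therefore $\limsup K(z_t,w_t)\le K(x,w)$. It remains to divide by $s_t$.

(iii). Suppose that $z=\lambda y'+(1-\lambda)y''$, with $y',y''\in C$ and $0<\lambda<1$. For $0<t\le1/2$,

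$$D(z_t,z)\le F_t(z_t,z)\le\lambda F_t(z_t,y')+(1-\lambda)F_t(z_t,y'').$$

Let $t\downarrow0$ and use (i). ∎

### 2.2. Characterization of equilibrium operators

To obtain Assumption 1.1(iv), we let $s$ depend on $x$ in such a way that Lemma 2.2(i) or (ii) applies along every segment. For this we use the classical decomposition of a convex set into parts [3].

**Theorem 2.3.** *A maximally monotone operator $A$ is an equilibrium operator if and only if (E) and (R) hold.*

*Proof.* *Necessity.* Let $A=A_F$, where $F$ satisfies Assumption 1.1 on a closed convex set $C'$. For $x\in C'$, let $f_x\in\Gamma_0(\mathcal H)$ be the extension of $F(x,\cdot)$ by $+\infty$. For $(p,u)\in\operatorname{gra}A$, we have $f_x(p)\le-F(p,x)\le\langle p-x\mid u\rangle$. Hence

$$f_x\le K(x,\cdot)\qquad\text{and}\qquad(\forall\varepsilon>0)\quad\varnothing\ne\partial_\varepsilon f_x(x)\subset A^\varepsilon x. \tag{2.3}$$

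Thus $C'\subset\operatorname{dom}A^\varepsilon\subset C\subset C'$, which proves (E) and $C'=C$.

Let $x,y\in C$ and $y_t=x+t(y-x)$, with $0<t<1$. By (2.3) and the convexity of $F(y_t,\cdot)$,

$$-\frac{F_s(y_t,x)}t\le-\frac{F(y_t,y_t-st(y-x))}{st}\le\frac{F(y_t,y)}{1-t}.$$

Let $s\downarrow0$ and then $t\downarrow0$. Assumption 1.1(iv) gives $D_+(x,y)\le F(x,y)\le K(x,y)$. Since $x$ and $y$ are arbitrary, (R) follows from (2.2).

*Sufficiency.* For $p,x\in C$, set

$$r(p,x)=\max\{\rho\in[0,1/4]\mid x\in\rho p+(1-\rho)C\}.$$

The pairs $(x,\rho)$ satisfying these constraints form a closed convex set containing $C\times\{0\}$. Hence $r(p,\cdot)$ is concave and upper semicontinuous, and so it is continuous on every segment in $C$.

Write $p\preceq x$ if $r(p,x)>0$. Equivalently, $x\in\rho p+(1-\rho)C$ for some $\rho\in\,]0,1[$. By convexity of $C$, this relation is reflexive and transitive. The *parts* of $C$ are the classes of the equivalence relation $p\preceq x\preceq p$. Choose one point in each part, and let $\pi(x)$ be the point chosen in the part of $x$. Define

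$$s(x)=r(\pi(x),x)\in\,]0,1/4],\qquad F(x,y)=F_{s(x)}(x,y). \tag{2.4}$$

Since $F\le F_{1/2}$, Lemma 2.1(i) shows that $F$ satisfies Assumption 1.1(i)–(iii) and that $\operatorname{gra}A\subset\operatorname{gra}A_F$. As $A_F$ is monotone, $A=A_F$.

To prove (iv), let $x,y,z\in C$ and $z_t=x+t(z-x)$. The points $z_t$ with $0<t<1$ belong to a single part. Let $p$ be its chosen point. Then $s(z_t)=r(p,z_t)\to r(p,x)$ as $t\downarrow0$.

If $r(p,x)=0$, then Lemma 2.2(i) and (R) give

$$\limsup_{t\downarrow0}F(z_t,y)\le D_+(x,y)=D(x,y)\le F(x,y).$$

If $r(p,x)>0$, then $z\preceq z_{1/2}\preceq p\preceq x\preceq z_{1/2}$. Consequently, $\pi(x)=p$ and $s(z_t)\to s(x)$. Moreover, $z\preceq x$ means that $x-\delta(z-x)\in C$ for some $\delta>0$. Lemma 2.2(ii) now gives (iv). ∎

**Remark 2.4.**

(i) The proof of (2.3) does not use Assumption 1.1(iv). In view of Lemma 2.1(i), condition (E) alone characterizes the maximally monotone operators generated by bifunctions satisfying Assumption 1.1(i)–(iii).

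(ii) By (1.4), condition (E) forces $\|x-J_{\gamma A}x\|=o(\sqrt\gamma)$ as $\gamma\downarrow0$, for every $x\in C$. Thus $A=\partial(-\ln)$ is not an equilibrium operator on $\mathbb R$, since $J_{\gamma A}0=\sqrt\gamma$.

The characterization can be restated in terms of the extended sum of Revalski and Théra [17],

$$(A+_eB)x=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$

This operator is monotone [12], as (1.3) also shows. The first implication below adapts the argument given for subdifferentials in [17].

**Corollary 2.5.** *The following are equivalent.*

(i) *$A$ is an equilibrium operator.*

(ii) *$A+_eB$ is maximally monotone for every equilibrium operator $B$ such that $C\cap\overline{\operatorname{dom}}B\neq\varnothing$.*

(iii) *$A+_eN_{[x,y]}$ is maximally monotone for all $x,y\in C$.*

*Proof.* (i)⇒(ii). Write $A=A_F$ and $B=A_G$. Then $F+G$ satisfies Assumption 1.1 on $C\cap\overline{\operatorname{dom}}B$. For $x$ in this set, define $f_x$ and $g_x$ as in (2.3). The formula of Hiriart-Urruty and Phelps [14], valid for any two functions in $\Gamma_0(\mathcal H)$ that are finite at $x$, gives

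$$A_{F+G}x=\partial(f_x+g_x)(x)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f_x(x)+\partial_\varepsilon g_x(x)}\subset(A+_eB)x.$$

Since $A_{F+G}$ is maximally monotone, $A+_eB=A_{F+G}$.

(ii)⇒(iii). The zero bifunction on $[x,y]$ generates $N_{[x,y]}$.

(iii)⇒(i). The operator $M=A+_eN_{[x,y]}$ has a nonempty domain contained in $[x,y]$. Taking $y=x$ gives (E).

Now let $x\neq y$. If $p,q\in[x,y]$ and $v\in N_{[x,y]}^\varepsilon p$, then $\langle q-p\mid v\rangle\le\varepsilon$. Hence $\langle q-p\mid w\rangle\le D(p,q)$ for all $w\in Mp$. To prove $D_+(x,y)\le D(x,y)$, we may assume that $D_+(x,y)$ is finite. Choose $u$ with $\langle y-x\mid u\rangle=D_+(x,y)$. For $0<t\le1$, $y_t=x+t(y-x)$, and $w\in My_t$,

$$\langle y_t-x\mid w-u\rangle\ge-D(y_t,x)-tD_+(x,y)\ge0.$$

By maximality, $u\in Mx$. Thus $D_+(x,y)\le D(x,y)$, and Theorem 2.3 applies. ∎

## 3. Admissible sets

An operator with closed domain satisfies (E). Admissibility therefore depends on whether the geometry of $C$ forces (R). We first give two situations in which it does.

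**Proposition 3.1.** *Let $\mathcal H$ be finite dimensional, and let $C$ be a nonempty closed convex set with lineality space $L$. Suppose that one of the following holds.*

(a) *$L=\{0\}$, and $\operatorname{cone}(C-m)$ is polyhedral for every $m\in C$ which is not an extreme point.*

(b) *Every segment contained in the relative boundary of $C$ has its direction in $L$.*

*Then every maximally monotone operator $A$ with $\overline{\operatorname{dom}}A=C$ which satisfies (E) is an equilibrium operator.*

*Proof.* We verify (R) at $x\in C$. After a translation, $x=0$. On $C$, set $\psi=D_+(0,\cdot)$ and $h=-D(\cdot,0)$. By Lemmas 2.1 and 2.2, $\psi$ is convex and, for $p\in C$ and $t\in\,]0,1]$,

$$\max\{\psi(p),F_{1/2}(0,p)\}\le h(p)\le\kappa_0(p),\qquad h(tp)\le th(p),\qquad\psi(tp)=t\psi(p). \tag{3.1}$$

(a). We first show that

$$C\ni p_k\to m\quad\Rightarrow\quad\liminf h(p_k)\ge\psi(m). \tag{3.2}$$

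For $m=0$, this follows from $h\ge F_{1/2}(0,\cdot)$. For $m\ne0$, (3.1) allows us to replace $p_k$ and $m$ by $p_k/2$ and $m/2$. We may thus assume that $m$ is not extreme.

The cone $\operatorname{cone}(C-m)$ is then generated by finitely many vectors $q_i-m$, with $q_i\in C$. Each $p_k-m$ is a nonnegative combination of linearly independent generators. Hence we can write $p_k-m=\sum_i\alpha_{ik}(q_i-m)$ with $0\le\alpha_{ik}\to0$. For large $k$, it follows that

$$-p_k=2\Big(\frac m2-p_k\Big)+\sum_i\theta_{ik}(q_i-p_k),\qquad0\le\theta_{ik}=\frac{\alpha_{ik}}{1-\sum_l\alpha_{lk}}\to0.$$

Lemma 2.1(ii), with $s$ small, gives

$$h(p_k)\ge2F_{1/2}(m/2,p_k)+\sum_i\theta_{ik}F_{1/2}(q_i,p_k).$$

By lower semicontinuity and Lemma 2.1(iii),
$$\liminf h(p_k)\ge2F_{1/2}(m/2,m)\ge2D(m/2,m)\ge\psi(m).$$
This proves (3.2).

By (2.2), it suffices to show that $\psi(y)\le K(0,y)$ whenever $y\in C$ and $K(0,y)<+\infty$. By (E), $\kappa_0$ has an affine minorant, so the epigraph of $K(0,\cdot)$ is the closed convex hull of that of $\kappa_0$. Carathéodory's theorem provides points $p_{ik}\in\operatorname{dom}A$ and weights $\lambda_{ik}\ge0$, for $1\le i\le\dim\mathcal H+2$, such that

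$$\sum_i\lambda_{ik}=1,\qquad\sum_i\lambda_{ik}p_{ik}\to y,\qquad\limsup_k\sum_i\lambda_{ik}h(p_{ik})\le K(0,y).$$

The vectors $\lambda_{ik}p_{ik}$ are bounded. Otherwise, dividing by the largest norm and passing to a subsequence would give recession directions of $C$, not all zero, whose sum is zero. This is impossible because $L=\{0\}$.

Set $\nu_{ik}=\max\{1,\|p_{ik}\|\}$. Along a subsequence, $\lambda_{ik}\nu_{ik}\to\lambda_i\in[0,+\infty[$ and $p_{ik}/\nu_{ik}\to m_i\in C$. Then $y=\sum_i\lambda_im_i$ and $\Lambda=\sum_i\lambda_i\ge1$. By (3.1), $h(p_{ik})\ge\nu_{ik}h(p_{ik}/\nu_{ik})$, and $h$ is bounded below on bounded subsets of $C$. Thus (3.2) yields

$$K(0,y)\ge\sum_{\lambda_i>0}\lambda_i\psi(m_i)\ge\Lambda\psi(y/\Lambda)=\psi(y).$$

(b). Let $y\in C$. If $y\in L$, then Lemma 2.2(ii), with $z=y$ and $s_t\equiv s$, gives $D_+(0,y)\le F_s(0,y)$ for all $s\in\,]0,1/4]$. Hence $D_+(0,y)=D(0,y)$.

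If $y\notin L$, the segment $[0,y]$ meets $\operatorname{ri}C$, so every $m\in\,]0,y[$ lies in $\operatorname{ri}C$. Either $\psi(m)=-\infty$, or $\psi$ has an affine minorant on $C$ which is exact at $m$ [18, Theorems 7.2 and 23.4]. By (3.1), such a function also minorizes $\kappa_0$. In both cases $\psi(m)\le K(0,m)$, and (2.2) applies. ∎

We next construct operators with closed domain for which (R) fails. Here $\mathcal H$ is arbitrary. We identify vectors with linear forms and write $a(p)=\langle p\mid a\rangle$.

**Proposition 3.2.** *Let $C$ be a closed convex set containing $0$ and $y$. Let $a,c\in\mathcal H$ satisfy $c\ge0$ on $C$, $c(y)=0$, and $a(y)=1$. Set $Z=\{z\in C\mid c(z)=0\}$. Suppose that one of the following holds.*

(a) *There is $b\in\mathcal H$ such that $b(y)=0$, $b\le0$ on $Z$, and $a\ge0$ on $\{z\in Z\mid b(z)=0\}$. Moreover, for every integer $j\ge1$, there is $q_j\in C$ with $b(q_j)>jc(q_j)$.*

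(b) *$C$ contains a line, $Z\ne C$, and $a\ge0$ on $Z$.*

*Then $C$ is not admissible.*

*Proof.* In case (a), set $e=0$. In case (b), set $b=0$ and let $e$ be a unit vector in the lineality space of $C$. Then $c(e)=a(e)=0$, so we may assume that $y\perp e$. Define

$$V=\operatorname{span}\{a,b,c,e\},\qquad U=\{p\in\mathcal H\mid c(p)>0\}.$$

For $k\ge1$, let $Z_k$ consist of the points $z\in Z$ with $\|z\|\le k$ for which

$$a(z)=0\quad\text{or}\quad a(z)\ge1/k\quad\text{or}\quad b(z)\le-1/k.$$

These sets increase to $Z$. For $z\in Z$, set $Sz=a$ if $a(z)>0$, and $Sz=-a$ otherwise. The map $S$ is monotone.

*Claim.* Let $k\ge1$ and let $\Gamma\subset U\times V$ be finite and monotone. There is a finite set $\Gamma'\subset(C\cap U)\times V$ with the following properties.

1. $\Gamma\cup\Gamma'$ is monotone.
2. Every $(p,u)\in\Gamma'$ satisfies $\langle p\mid u\rangle=0$ and $\langle p-z\mid u-Sz\rangle\ge0$ for all $z\in Z_k$.
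3. Some convex combination of the first components of $\Gamma'$ lies within $1/k$ of $y$.

If $\langle p\mid u\rangle=0$, then
$$\langle p-z\mid u-Sz\rangle=-\langle z\mid u\rangle-\langle p\mid Sz\rangle+|a(z)|.$$
If also $1/2\le a(p)\le2$, the inequality in property 2 therefore follows from

$$\langle z\mid u\rangle\le-2\qquad\text{or}\qquad\big[\,a(z)=0\ \text{ and }\ \langle z\mid u\rangle\le1/2\,\big]. \tag{3.3}$$

*Proof of the claim in case (a).* Since $b(q_j)>0$, we have $c(q_j)>0$. Choose $p_j\in\,]y,q_j]$ with $p_j\to y$. Then $a(p_j)\to1$ and $0<jc(p_j)<b(p_j)\to0$. Set

$$u_j=-3k\Big(a-\frac{2a(p_j)}{b(p_j)}\,b+\frac{a(p_j)}{c(p_j)}\,c\Big).$$

Then $\langle p_j\mid u_j\rangle=0$ and, for $z\in Z_k$,

$$\langle z\mid u_j\rangle=-3k\,a(z)-6k\,\frac{a(p_j)}{b(p_j)}\,|b(z)|.$$

For large $j$, in the three cases defining $Z_k$, this is at most $0$, at most $-3$, and at most $3k^2\|a\|-6a(p_j)/b(p_j)$, respectively. Hence (3.3) holds on all of $Z_k$ for large $j$. For $(r,w)\in\Gamma$, since $c(r)>0$,

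$$\langle p_j-r\mid u_j-w\rangle=3k\,\frac{a(p_j)}{c(p_j)}\Big(c(r)-\frac{2c(p_j)}{b(p_j)}\,b(r)\Big)+O(1)\to+\infty.$$

Take $\Gamma'=\{(p_j,u_j)\}$ with $j$ large.

*Proof of the claim in case (b).* Choose $q\in C\setminus Z$ with $q\perp e$, and set

$$m_j=y+j^{-3}(q-y),\qquad n_j=3ka+j^2c,\qquad\eta_j=\langle m_j\mid n_j\rangle/j,$$

$$p_j^\pm=m_j\pm je\in C\cap U,\qquad u_j^\pm=-n_j\pm\eta_je.$$

We have $\langle m_j\mid n_j\rangle\to3k$, so $\eta_j$ is eventually positive and tends to $0$. Moreover, $\langle p_j^\pm\mid u_j^\pm\rangle=0$ and $a(p_j^\pm)\to1$.

For $z\in Z_k$, we have $\langle z\mid u_j^\pm\rangle\le-3k\,a(z)+k|\eta_j|$, which gives (3.3) for large $j$. Finally, for $(r,w)\in\Gamma$,

$$\langle p_j^+-p_j^-\mid u_j^+-u_j^-\rangle=4j\eta_j,\qquad\langle p_j^\pm-r\mid u_j^\pm-w\rangle=j^2c(r)+O(j).$$

Both quantities are eventually positive. Since $(p_j^++p_j^-)/2\to y$, we can take $\Gamma'=\{(p_j^+,u_j^+),(p_j^-,u_j^-)\}$ with $j$ large.

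*Construction of the operator.* Let $(w_k)_{k\ge1}$ be dense in $U\cap V$. Starting from the empty set, we build an increasing sequence of finite monotone subsets of $U\times V$.

At stage $k$, first add the set $\Gamma'$ supplied by the claim. Choose $R_k\ge1$ such that $\langle R_kw_k-r\mid w_k\rangle\ge1$ whenever $r$ is a first component already present or a point of $Z_k$. This is possible because these points form a bounded set. Then add $(R_kw_k,M_kw_k)$, with $M_k$ so large that this pair is monotonically related to all the pairs already present and to all $(z,Sz)$ with $z\in Z_k$.

Let $\Gamma_\infty$ be the union of these sets. For each $z\in Z$, all but finitely many $(p,u)\in\Gamma_\infty$ satisfy $\langle p-z\mid u-Sz\rangle\ge0$. Since $c(p-z)>0$, there is $\mu(z)\ge0$ such that $(z,Sz-\mu(z)c)$ is monotonically related to all of $\Gamma_\infty$. As $c$ vanishes on $Z$, the set

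$$\Delta=\Gamma_\infty\cup\{(z,Sz-\mu(z)c)\mid z\in Z\}\subset\mathcal H\times V$$

is monotone.

Let $P$ be the orthogonal projector onto $V$. The set $\{(Pp,u)\mid(p,u)\in\Delta\}$ is also monotone. Let $B$ be a maximally monotone extension of it in $V$. The convex set $\overline{\operatorname{dom}}B$ contains $0$ and every $R_kw_k$, so it contains $U\cap V$. Since $V$ is finite dimensional, $U\cap V\subset\operatorname{dom}B$. Therefore

$$P(C)\subset P(Z)\cup(U\cap V)\subset\operatorname{dom}B.$$

Thus $B\circ P+N_C$ is monotone, its domain is $C$, and its graph contains $\Delta$.

Let $A$ be a maximally monotone extension of $B\circ P+N_C$. Let $(p,u)\in\operatorname{gra}A$, let $\bar p$ be the projection of $p$ onto $C$, and let $v\in B(P\bar p)$. Then $\langle p-\bar p\mid u-v-\lambda(p-\bar p)\rangle\ge0$ for all $\lambda>0$, which forces $p=\bar p$. Hence $\operatorname{dom}A=C$.

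Suppose that $A=A_F$, with $F$ satisfying Assumption 1.1. Every pair $(p,u)$ supplied by the claim satisfies

$$F(0,p)\le-F(p,0)\le\langle p\mid u\rangle=0.$$

Property 3 and Assumption 1.1(iii) give $F(0,y)\le0$. On the other hand, for $0<t<1$, we have $a-\mu(ty)c\in A(ty)$, and hence $F(ty,y)\ge1-t$. This contradicts Assumption 1.1(iv). ∎

To see that these two propositions cover all cases in finite dimension, we use a theorem of Mirkil [16]: a closed convex cone in a finite-dimensional space is polyhedral if all its linear images in $\mathbb R^2$ are closed.

**Lemma 3.3.** *Let $\mathcal H$ be finite dimensional, and let $W\ni0$ be a convex cone, possibly not closed, which is not polyhedral. Then there are $b,c\in\mathcal H$ such that $c\ge0$ on $W$, $b\le0$ on $W\cap c^\perp$, and no integer $j\ge1$ satisfies $b\le jc$ on $W$.*

*Proof.* Suppose that there is no such pair, and let $T\colon\mathcal H\to\mathbb R^2$ be linear. If $T(W)$ is not closed, its closure has a nonzero boundary point $\xi\notin T(W)$. Choose linear coordinates in which $\xi=(1,0)$ and the second coordinate is nonnegative on $T(W)$. The two components of $T$ then form a pair as in the statement, which we have excluded. Hence $T(W)$ is closed, and so is $T(\overline W)=T(W)$. By Mirkil's theorem, $\overline W$ is polyhedral.

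Each nonempty face of $\overline W$ has the form $\overline W\cap c^\perp$, with $c\ge0$ on $W$. If $b\le0$ on $W\cap c^\perp$, then $b\le jc$ on $\overline W$ for some $j$, so $b\le0$ on the face. By separation, the convex cone $W\cap c^\perp$ is dense in the face, and therefore contains its relative interior. These relative interiors cover $\overline W$. Thus $W=\overline W$ is polyhedral, a contradiction. ∎

**Theorem 3.4.** *Let $C\subset\mathbb R^n$ be nonempty, closed, and convex, with lineality space $L$.*

(i) *If $L=\{0\}$, then $C$ is admissible if and only if $\operatorname{cone}(C-m)$ is polyhedral for every $m\in C$ which is not an extreme point.*

(ii) *If $L\ne\{0\}$, then $C$ is admissible if and only if every segment in its relative boundary has its direction in $L$.*

*Proof.* Sufficiency follows from Proposition 3.1. For necessity, we use the following observation. A nonempty closed convex set $\Phi$ which is not affine has a relative boundary point. After translating this point to $0$, a supporting hyperplane provides $a\in\mathbb R^n$ and $y\in\Phi$ with $a\ge0$ on $\Phi$ and $a(y)=1$. Translations do not affect admissibility.

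(i). Suppose that $m$ is not extreme and that $W=\operatorname{cone}(C-m)$ is not polyhedral. Take $b$ and $c$ from Lemma 3.3, and set

$$\Phi=\{p\in C\mid b(p-m)=c(p-m)=0\}.$$

This set contains every segment in $C$ with midpoint $m$. It is therefore not a singleton and, since it contains no line, it is not affine. Apply the observation to $\Phi$. After the translation, $b(m)=c(m)=0$, and the hypotheses of Proposition 3.2(a) hold.

(ii). Suppose that the relative boundary contains a segment whose direction is not in $L$. Choose a linear form $c$, not constant on $C$, which attains its minimum over $C$ at the midpoint of this segment. The set $\Phi$ of minimizers contains the segment. It is not affine, since otherwise $C$ would contain the line through the segment, whose direction would then belong to $L$. Apply the observation to $\Phi$. The hypotheses of Proposition 3.2(b) hold with $Z=\Phi$. ∎

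**Remark 3.5.** The operators constructed in Proposition 3.2 satisfy (E). By Remark 2.4(i), they are generated by bifunctions which satisfy Assumption 1.1(i)–(iii) and have everywhere defined resolvents. No bifunction satisfying all of Assumption 1.1 has one of these resolvents. Thus replacing (iv) by the maximal monotonicity of $A_F$ strictly enlarges the class of resolvents, even for compact sets in $\mathbb R^3$. The classification of admissible sets in infinite dimension is not settled here.

We close with some common constraint sets.

**Example 3.6.**

(i) Every nonempty closed convex set $C\subset\mathbb R^2$ is admissible. At a nonextreme point $m$, $\operatorname{cone}(C-m)$ is a subspace or a closed half-plane. If $C$ contains a line, its relative boundary consists of at most two lines parallel to it.

(ii) In $\mathbb R^n$, polytopes, Euclidean balls, and $\mathbb R^n_+$ are admissible. So is the product of a disc with $\mathbb R$.

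(iii) In $\mathbb R^3$, the second-order cone and the product of a disc with $[0,1]$ are not admissible. Indeed, $\operatorname{cone}(C-m)$ is not closed when $m$ lies in the relative interior of a generator of the lateral surface. The polyhedron $\mathbb R^2_+\times\mathbb R$ is not admissible either, by Theorem 3.4(ii).

(iv) Unlike the finite-dimensional orthants, the positive cone of $\ell^2(\mathbb N)$ is not admissible. With $(e_i)_{i\ge0}$ the canonical basis, Proposition 3.2(a) applies to

$$a=y=e_0,\qquad b=\sum_{i\ge1}\frac{e_i}{i},\qquad c=\sum_{i\ge1}\frac{e_i}{i^2},\qquad q_j=e_{j+1}.$$
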